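# Unfreezing Nulls in Sticky-Datalog± and Its Extensions: Query Graphs, Tractability, and a Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertossi and Milani answer conjunctive queries over *sticky*, *weakly-sticky* (WS) and *jointly-weakly-sticky* (JWS) programs with a chase that repeatedly freezes its nulls and never unfreezes them. Its cost is polynomial in the data, with a degree that grows with the query. We give an algorithm that also unfreezes nulls, and ask for which shapes of queries it needs only a bounded number of frozen nulls at a time. For classes of queries specified by their graphs, this happens for all these programs exactly when the graphs exclude some *comb* and some *spider* as minors. On such a class, query answering under every fixed sticky, WS or JWS program takes polynomial time in the data and the query together. On every other class, no bound suffices for one fixed sticky program. Query answering under that program is then W[1]-hard in the size of the query if the class is recursively enumerable, and NP-hard on a fixed database if the class is minor-closed. Thus, unless FPT = W[1], combs and spiders determine the frontier of tractability among recursively enumerable classes of graphs.

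## 1 Introduction

In ontology-based data access, a query is answered over a database together with the consequences of an ontology. In Datalog± the ontology is a set of rules with existential variables, and the *chase* produces their consequences by inventing null values. Although the chase may be infinite, query answering (QA) is decidable for *sticky* programs, where a value used in a join stays in everything derived from that join [6].

Bertossi and Milani [3] study programs in which this condition is waived at some positions that take finitely many values. These include the WS programs of [6] and their own JWS programs. Their QA algorithm builds on the parsimonious chase of [12]. It chases until nothing new appears up to homomorphism, *freezes* all nulls into constants, and resumes. There is one resumption for each existential variable of the query, and a frozen null is never released.

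**Example 1.1.** Consider the database $\{\mathit{List}(\mathit{nil}),V(1),\dots,V(n)\}$ and the sticky rules

$$V(a),\mathit{List}(l')\to\exists l\ \mathit{Cons}(l,a,l'),\tag{1}$$
$$\mathit{Cons}(l,a,l')\to \mathit{List}(l),\tag{2}$$

together with $\mathit{Cons}(l,a,l')\to\mathit{Tail}(l,l')$. Every resumption extends every list in $n$ ways. For the Boolean query $\mathit{Tail}(x_2,x_1),\dots,\mathit{Tail}(x_k,x_{k-1})$, the algorithm therefore creates more than $n^k$ atoms. Yet, walking along this query, one only needs to remember two list cells at a time. ■

This raises the question we study. *If nulls may be unfrozen, for which shapes of queries is a bounded number of frozen nulls enough?* By the shape of a query we mean its graph, in which two variables are adjacent when they share an atom.

One would expect the answer to be bounded treewidth. Without rules, and unless FPT = W[1], a recursively enumerable class of query graphs is tractable exactly when it has bounded treewidth [9]. Under guarded rules, bounded treewidth still gives fixed-parameter tractability [2, Prop. 3.3]. Under stickiness the answer is different.

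The *$k$-comb* is a path on $k$ vertices with a leaf attached to each vertex. The *$k$-spider* consists of $k$ paths with $k$ edges each, glued at one end. A graph is *$k$-tame* if it has neither as a minor, and a class of graphs is *tame* if all its members are $k$-tame for a single $k$. Our results are as follows.

**(A)** We introduce UnfQA, a QA algorithm that freezes and unfreezes nulls and keeps at most $K$ frozen atoms at a time. It is sound for all programs. When the program and the algorithm's parameters are fixed, it runs in polynomial time in the data and the query.

**(B)** On a tame class, a constant $K$ makes UnfQA complete for sticky, WS and JWS programs, and for the three corresponding semantic classes of [3]. The constant depends only on the class of graphs and on the arity.

**(C)** There is one sticky program for which, on every class that is not tame, no constant $K$ suffices. This needs no complexity assumption.

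**(D)** For that program, QA is W[1]-hard on every recursively enumerable class that is not tame. In particular, it is W[1]-hard on caterpillars and on subdivided stars, although these are trees. Unless FPT = W[1], no other algorithm can therefore extend the tractability in (B) to such a class.

Besides [2, 9], the closest earlier work concerns OWL 2 QL, whose predicates are at most binary and whose rules have no joins between atoms. There, QA is in LOGCFL for tree-shaped queries with boundedly many leaves [4], and NP-hard for tree-shaped queries under a fixed ontology [5]. The latter problem is still fixed-parameter tractable in the size of the query, by [2]. For frontier-guarded rules, [2] obtains W[1]-hardness at bounded treewidth by moving the hard query into the program. In (D) the program is fixed.

Our algorithm uses several known ideas. Cutting proofs at the atoms where nulls are invented, and writing $\star$ for values that are never joined, come from the analysis of sticky programs in [6, 3]. Treating the values in finite positions as constants appears in [11, 14]. Dynamic programming over connected sets with small boundary goes back to [1].

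The paper is organized as follows. Section 2 fixes notation and Section 3 presents the algorithm. Section 4 proves (B). Section 5 proves (C) and (D) and states the resulting dichotomy.

## 2 Preliminaries and Background

### 2.1 Datalog± and the Chase

A *rule* $\sigma$ has the form $\mathit{body}(\sigma)\to\exists\bar z\ \mathit{head}(\sigma)$, with a conjunction of atoms as body and a single atom as head. It may contain constants. Its *frontier* $\bar x$ lists the body variables that occur in the head. A *join variable* is one that occurs more than once in the body. A *program* $\mathcal P$ is a finite set of rules, whose variables we regard as renamed apart. A *database* $D$ is a finite set of atoms over constants. Throughout, $r\ge2$ bounds the arity of predicates.

A *query* $Q$ is a Boolean conjunctive query, seen as a set of atoms. It may contain constants, so checking a candidate answer to an open query is a special case.

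A *chase sequence* starts from $D$. Its $i$-th step, for $i\ge1$, takes a rule $\sigma$ and an assignment $\theta$ that maps its body into the atoms obtained so far. It adds one new atom, the head under $\theta$ with fresh nulls for $\bar z$. This atom has *time* $i$. We require that the set $I$ of all atoms obtained satisfies $\mathcal P$. This covers the oblivious, semi-oblivious and restricted chase, in any fair order. If $\mathcal P\cup D\models Q$, then $Q$ has a homomorphism into $I$.

We write $\preceq$ for the reflexive and transitive closure of the relation "$A$ belongs to $\theta(\mathit{body}(\sigma))$ in the step that adds $A'$".

Replacing each existential variable $z$ by the *Skolem term* $f_z(\bar x)$ turns $\mathcal P\cup D$ into a logic program. Its least model $I^{sk}$ is the *Skolem chase*, and $\mathcal P\cup D\models Q$ if and only if $Q$ has a homomorphism into $I^{sk}$ [13].

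Each value $v$ in a chase sequence has a Skolem term $sk(v)$. For a constant, $sk(v)=v$. For a null created for $z$ under $\theta$, $sk(v)=f_z(sk(\theta(\bar x)))$. Constants have *depth* $0$. The depth of $f_z(\bar t)$ is one more than the largest depth in $\bar t$, and is $1$ if $\bar t$ is empty. The depth of a value is that of its Skolem term.

### 2.2 Program Classes

We recall the definitions used in [3].

The *dependency graph* [8] has the predicate positions as vertices. From each body position of a frontier variable it has an edge to each head position of that variable, and a *special* edge to each head position of an existential variable of the same rule. The *rank* of a position is the supremum of the number of special edges on walks ending there.

For an existential variable $z$, let $\mathit{Tgt}(z)$ be the least set that contains the head positions of $z$, and contains the head positions of a body variable whenever it contains all its body positions. The *existential dependency graph* [11] has an edge $z\to z'$ if the rule of $z'$ has a body variable with all its body positions in $\mathit{Tgt}(z)$. The *$\exists$-rank* of a position $p$ is the supremum of the number of vertices on walks ending in some $z$ with $p\in\mathit{Tgt}(z)$. It is $0$ if there is no such $z$.

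The *selection functions* $\mathcal S^\bot$, $\mathcal S^{rank}$ and $\mathcal S^\exists$ select, respectively, no position, the positions of finite rank, and the positions of finite $\exists$-rank. A program with its database belongs to the semantic class $\mathit{sch}(\mathcal S)$ if its chase has the following property. If the step adding $A$ assigns $v$ to a join variable that occurs at no selected body position, then $v$ occurs in every $A'\succeq A$.

The syntactic classes use a *marking* [6]. First, every body variable absent from the head of its rule is marked. Then, repeatedly, if a marked variable occurs at position $p$ in some body, every frontier variable that occurs at $p$ in a head is marked. A program is *sticky*, *WS* or *JWS* if every marked join variable occurs at a body position selected by $\mathcal S^\bot$, $\mathcal S^{rank}$ or $\mathcal S^\exists$, respectively.

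### 2.3 Query Graphs

Graphs are finite, simple and undirected. The graph $G(Q)$ has the variables of $Q$ as vertices, two being adjacent if they occur in a common atom. A *connected set* is a nonempty set $W$ of vertices that induces a connected graph. Its *boundary* $N(W)$ consists of the vertices outside $W$ with a neighbor in $W$.

A graph $G'$ is a *minor* of $G$ if its vertices can be assigned disjoint connected sets of $G$, called *branch sets*, so that the branch sets of adjacent vertices are joined by an edge.

The *treedepth* of a graph is the maximum treedepth of its components, and is $0$ for the empty graph. For a connected graph it is one more than the least treedepth obtainable by deleting a vertex.

For a class $\mathcal G$ of graphs, $\mathrm{QA}(\mathcal P,\mathcal G)$ is the following problem: given $D$ and a query $Q$ with $G(Q)\in\mathcal G$, up to isomorphism, decide whether $\mathcal P\cup D\models Q$. It is *fixed-parameter tractable* if it can be solved in time $f(|Q|)\cdot|D|^{O(1)}$ for a computable $f$. We use the fact that Clique, parameterized by the size of the clique, is W[1]-complete [7].

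**Example 2.1.** Paths, cycles, stars and the graphs $K_{3,n}$ form tame classes. So does every class of bounded treedepth, and so do the subdivisions of a fixed graph. Caterpillars, subdivided stars and ladders do not. ■

## 3 Query Answering with Unfreezing

### 3.1 Stickiness Above a Depth

We need only one property of the classes in Section 2.2.

**Definition 1.** A chase sequence is *$d$-sticky* if, whenever the step adding $A$ assigns a value $v$ of depth greater than $d$ to a join variable, $v$ occurs in every $A'\succeq A$. We call $\mathcal P\cup D$ *$d$-sticky* if it has a $d$-sticky chase sequence. ■

**Proposition 1.** For every program $\mathcal P$ there is a number $d$ such that, for every $D$, $\mathcal P\cup D$ is $d$-sticky in each of these cases:

(a) $\mathcal P\cup D$ belongs to $\mathit{sch}(\mathcal S^\bot)$, $\mathit{sch}(\mathcal S^{rank})$ or $\mathit{sch}(\mathcal S^\exists)$.

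(b) $\mathcal P$ is sticky, WS or JWS.

If $\mathcal P$ is sticky, one can take $d=0$.

*Proof:* We first bound the depth of values at selected positions. Both arguments are inductions along the chase sequence.

A value of depth $j\ge1$ at position $p$ gives a walk to $p$ with $j-1$ special edges. Indeed, copying a value follows an ordinary edge, and creating a null of depth $j\ge2$ follows a special edge from a frontier value of depth $j-1$. Hence $j\le1+\mathit{rank}(p)$.

A null created for $z$ occurs only in $\mathit{Tgt}(z)$. If it is a frontier value when a null is created for $z'$, there is thus an edge $z\to z'$. A null of depth $j$ created for $z$ therefore gives a walk with $j$ vertices ending in $z$. Hence depths at $p$ are bounded by the $\exists$-rank of $p$.

Choose $d$ larger than all finite ranks and $\exists$-ranks. A variable that receives a value of depth greater than $d$ occurs at no selected body position. This proves (a).

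In case (b), such a join variable is therefore unmarked. It occurs in the head, at a position where no body has a marked variable. Its value is a null, so any later step that uses this atom assigns the value to an unmarked variable again. By induction, the value stays in all derived atoms. For sticky programs every join variable is unmarked, so this argument works with $d=0$. ■

### 3.2 The UnfQA Algorithm

The algorithm has two parameters, $d$ and $K$. It represents values by three kinds of symbols:

- the set $F$ of ground Skolem terms of depth at most $d$, including constants, built from the constants of $\mathcal P$, $D$ and $Q$;
- *names*, taken from an infinite supply, which stand for frozen nulls;
- the symbol $\star$, which stands for a value whose identity is not remembered.

A *pattern* is an atom over these symbols. Different occurrences of $\star$ may stand for different values, so $\star$ must not be joined.

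**Definition 2.** A *match* of a rule $\sigma$ in a set of patterns is an assignment $\theta$ that maps $\mathit{body}(\sigma)$ into this set and maps no join variable to $\star$.

The *closure* $cl(B)$ of a set $B$ of patterns is the least set that contains $D\cup B$ and has the following property. For each match $\theta$ in it of a rule $\sigma$, it contains $\theta(\mathit{head}(\sigma))$, where each existential variable $z$ is replaced by $f_z(\theta(\bar x))$ if this term is in $F$, and by $\star$ otherwise. ■

The algorithm works on one connected part of the query at a time.

**Definition 3.** A *state* is a triple $(W,B,g)$. Here $W$ is a connected set of $G(Q)$ with $|N(W)|\le K$, $B$ is a set of at most $K$ patterns, called the *frozen atoms*, and $g$ maps $N(W)$ to names and elements of $F$.

The *accepted* states form the least set of states that contains $(W,B,g)$ in each of the following cases.

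- **Freeze.** The state $(W,B\cup\{A\},g)$ is accepted. Here $A$ is the head of a rule under a match in $cl(B)$, with its existential variables replaced by distinct names that occur neither in $B$ nor in the image of $g$.
- **Unfreeze.** The state $(W,B',g)$ is accepted, where $B'$ results from $B$ by deleting patterns and replacing names by $\star$.
- **Assign.** There are $x\in W$ and an extension $g'$ of $g$ that maps $x$ to a name or an element of $F$, such that:
  - $g'(A)\in cl(B)$ for every atom $A$ of $Q$ whose only variable in $W$ is $x$; and
  - $(W',B,g'|_{N(W')})$ is an accepted state for every component $W'$ of $W\setminus\{x\}$. ■

**Algorithm 1** ($\mathrm{UnfQA}_{d,K}$). On input $\mathcal P$, $D$ and $Q$:

1. Compute the accepted states, up to renaming of names.
2. Accept if every variable-free atom of $Q$ is in $cl(\emptyset)$, and $(W,\emptyset,\emptyset)$ is accepted for every component $W$ of $G(Q)$. Otherwise reject.

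**Example 3.1.** (ex. 1.1 cont.) Take $d=0$ and $K=2$. We freeze $\mathit{Cons}(\eta_1,1,\mathit{nil})$ and assign the name $\eta_1$ to $x_1$. The closure now contains $\mathit{List}(\eta_1)$, so we can freeze $\mathit{Cons}(\eta_2,1,\eta_1)$. Then it contains $\mathit{Tail}(\eta_2,\eta_1)$, and we assign $\eta_2$ to $x_2$. We unfreeze $\eta_1$, keeping only $\mathit{Cons}(\eta_2,1,\star)$, and continue with $x_3$ in the same way. ■

### 3.3 Running Time and Soundness

**Proposition 2.** For fixed $\mathcal P$, $d$ and $K$, $\mathrm{UnfQA}_{d,K}$ runs in polynomial time in $|D|+|Q|$.

*Proof:* The set $F$ has polynomial size. A connected set is determined by its boundary and one of its vertices, so polynomially many sets $W$ occur in states.

A state mentions at most $K(r+1)$ names, and one case of Definition 3 introduces at most $r$ more. The definitions are invariant under permutations of names, so a fixed pool of $(K+1)(r+1)$ names suffices.

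There are then polynomially many patterns, assignments and states. The closures and the set of accepted states are least fixed points over sets of polynomial size, and each round takes polynomial time. ■

**Proposition 3.** For every program $\mathcal P$, if $\mathrm{UnfQA}_{d,K}$ accepts, then $\mathcal P\cup D\models Q$.

*Proof:* A *valuation* $\nu$ maps names to ground Skolem terms and fixes $F$. It *satisfies* a pattern if some atom of $I^{sk}$, called a witness, results from the pattern by applying $\nu$ and replacing each occurrence of $\star$ by some term.

Let $\theta$ be a match of $\sigma$ in a set of patterns satisfied by $\nu$. Choose a witness for the image of each body atom. A variable mapped to $\star$ occurs only once in the body, so the witnesses fit together. This gives:

(∗) There is an assignment $\theta'$ with $\theta'(\mathit{body}(\sigma))\subseteq I^{sk}$ and $\theta'(x)=\nu(\theta(x))$ whenever $\theta(x)\ne\star$.

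The Skolemized head under $\theta'$ is in $I^{sk}$. It is a witness for the pattern that $\theta$ produces in Definition 2, because $f_z(\theta(\bar x))\in F$ implies $\theta'(\bar x)=\theta(\bar x)$. Hence a valuation that satisfies $B$ also satisfies $cl(B)$.

Call $(W,B,g)$ *valid* if, for every $\nu$ satisfying $B$, the map $\nu\circ g$ extends to $W$ so that all atoms of $Q$ with a variable in $W$ are mapped into $I^{sk}$. We show by induction that accepted states are valid. Let $\nu$ satisfy $B$.

For Freeze, take $\theta'$ from (∗), and redefine $\nu$ on the new name of each $z$ to be $f_z(\theta'(\bar x))$. The new valuation satisfies $B\cup\{A\}$, and $\nu\circ g$ is unchanged.

For Unfreeze, $\nu$ already satisfies $B'$.

For Assign, the patterns $g'(A)$ lie in $cl(B)$ and contain no $\star$, so $\nu(g'(A))\in I^{sk}$. Every other atom with a variable in $W$ has all its variables in $W'\cup N(W')$ for a single component $W'$, which it meets. The extensions for the different components can therefore be combined.

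Finally, the conditions in Step 2 of the algorithm now give a homomorphism from $Q$ into $I^{sk}$. ■

## 4 Query Answering for Tame Queries

For completeness of the algorithm, the order of freezing matters. A frozen atom can refer only to nulls that were frozen before it. We would thus like to assign the query variables in the order in which their values were born, but this order may create large boundaries. We show that a tame graph has a part that can be processed in any order, and that the remainder has bounded treedepth and can be handled locally.

### 4.1 The Structure of Tame Graphs

Fix $k\ge1$, and let $\Delta=k(k+1)$ and $c=k(2\Delta^2+1)$.

**Lemma 1.** In a $k$-tame graph $G$, every path $L$ has fewer than $2\Delta^2$ vertices whose degree in $G$ is at least $3$.

*Proof:* First, every vertex $v$ has fewer than $\Delta$ neighbors on $L$. Otherwise, split $\Delta$ of them, in their order on $L$, into $k+1$ groups of $k$. The groups span disjoint subpaths, each with at least $k$ vertices and starting at a neighbor of $v$. At most one subpath contains $v$. Together with $v$, the others contain a $k$-spider.

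Call an edge *extra* if it has an end on $L$ but is not an edge of $L$. Take a maximal matching of extra edges. Fewer than $k$ of its edges have an end outside $L$, since $k$ such edges would give a $k$-comb minor.

The other matching edges are chords. Each spans a subpath of $L$ with at least two edges, and these subpaths have distinct ends. Suppose there are $k^2$ chords. Among $k^2$ intervals, some $k$ are pairwise disjoint or some $k$ have a common element. Applying this to the edge sets of the subpaths gives two cases.

- *Some $k$ subpaths are edge-disjoint*, and hence vertex-disjoint. Replace each by its chord. The second vertex of each subpath lies outside the new path and is adjacent to the first vertex of that subpath. This gives a $k$-comb minor.
- *Some $k$ subpaths share an edge.* Delete this edge from $L$ and take one of the two remaining paths. It contains exactly one end of each of the $k$ chords, which again gives a $k$-comb minor.

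So the matching has fewer than $k+k^2=\Delta$ edges, and covers fewer than $2\Delta$ vertices. A vertex of degree at least $3$ on $L$ lies on an extra edge. By maximality it is covered or adjacent to a covered vertex. Each covered vertex accounts for at most $\Delta$ vertices of $L$ in this way. ■

**Proposition 4.** Every connected $k$-tame graph $G$ has vertex sets $X\subseteq Y$ such that:

(D1) $|X|\le c$.

(D2) All neighbors of vertices in $Y\setminus X$ belong to $Y$.

(D3) $G-Y$ has treedepth at most $k$.

(D4) Every connected set $W$ with $N(W)\subseteq Y$ has $|N(W)|\le3c$.

*Proof:* Take a depth-first spanning tree of $G$. Every edge of $G$ joins a vertex to one of its descendants. Let $Y$ be the set of vertices that have a descendant at distance $k$ in the tree.

The components of $G-Y$ are spanned by subtrees of height at most $k-1$. Repeatedly deleting their roots proves (D3). If $Y$ is empty, take $X=\emptyset$, and we are done.

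Otherwise $Y$ spans a subtree that contains the root. Call a vertex of $Y$ *lowest* if it has no child in $Y$. Below each lowest vertex there is a path with $k$ vertices outside $Y$, and these paths are disjoint. There are fewer than $k$ lowest vertices, since contracting $Y$ would otherwise give a $k$-spider. Thus $Y$ is covered by fewer than $k$ paths.

Let $X$ consist of the root, the lowest vertices, and the vertices of $Y$ with degree at least $3$ in $G$. Lemma 1 gives (D1). A vertex of $Y\setminus X$ has exactly two neighbors, its parent and a child in $Y$. This gives (D2).

Each component of the graph induced by $Y\setminus X$ is a downward path. It is determined by the child of its last vertex, which is in $X$. So there are at most $c$ such paths.

Suppose that $u,v,w\in N(W)$ lie in this order on one of them. The set $W$ is connected, contains a neighbor of $v$, and avoids $u$, $v$ and $w$. As all vertices of the path have degree $2$, $W$ lies strictly between $u$ and $v$, or strictly between $v$ and $w$. Then $w$ or $u$ has no neighbor in $W$, a contradiction. Each path therefore contributes at most two vertices to $N(W)$, and (D4) follows. ■

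### 4.2 From Chase Sequences to States

Fix a $d$-sticky chase sequence with result $I$, and a homomorphism $h$ from $Q$ into $I$.

Call a value *deep* if its depth exceeds $d$. The nulls created in one step all have the same depth. For a deep value $v$, its *birth* $\beta(v)$ is the atom added by the step that creates $v$. By induction along the sequence, $\beta(v)\preceq A$ for every atom $A$ containing $v$.

A birth $\gamma'$ is a *parent* of another birth $\gamma$ if $\gamma$ contains a null born in $\gamma'$. A birth has at most $r-1$ parents, and all of them are earlier than it.

For $A\in I$, define
$$J(A)=\{\beta(v): v\text{ is deep and is assigned to a join variable in a step adding some }A'\preceq A\}.$$
We use three facts.

(J1) If $A'\preceq A$, then $J(A')\subseteq J(A)$.

(J2) Each member of $J(A)$ is the birth of a deep value that occurs in $A$.

(J3) If $\gamma$ is a birth, each member of $J(\gamma)$ is a parent of $\gamma$.

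Fact (J1) is immediate, and (J2) is $d$-stickiness. Fact (J3) follows from (J2), since the joined values exist before $\gamma$ is added.

We use the deep nulls themselves as names. For a finite set $T$ of births, let
$$\alpha_T(v)=\begin{cases}sk(v)&\text{if $v$ is not deep,}\\ v&\text{if $v$ is deep and }\beta(v)\in T,\\ \star&\text{otherwise,}\end{cases}\qquad\qquad B_T=\{\alpha_T(\gamma):\gamma\in T\}.$$

**Lemma 2.** Let $A\in I$ and $J(A)\subseteq T$. Then $\alpha_T(A)\in cl(B_T)$. Moreover, if $A$ is added by a step with $\sigma$ and $\theta$, then $\alpha_T\circ\theta$ is a match of $\sigma$ in $cl(B_T)$.

*Proof:* We use induction along the sequence. For $A\in D$ the claim is clear.

Otherwise, (J1) and the induction hypothesis show that $\alpha_T\circ\theta$ maps the body into $cl(B_T)$. A deep value of a join variable has its birth in $J(A)\subseteq T$, so it is not mapped to $\star$. Thus $\alpha_T\circ\theta$ is a match.

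If $A\in T$, then $\alpha_T(A)\in B_T$. If $A\notin T$, we check that the match produces $\alpha_T(A)$. Let $v$ be the null created for an existential variable $z$, and let $t=f_z(\alpha_T(\theta(\bar x)))$.

- If $v$ is not deep, neither are the frontier values, and $t=sk(v)\in F$.
- If $v$ is deep, then $\alpha_T(v)=\star$. Also $t\notin F$, because either some argument of $t$ is outside $F$, or $t=sk(v)$. ■

For a set $U$ of variables, let $\beta(U)$ be the set of births of the deep values in $h(U)$.

A *configuration* is a pair $(W,T)$, where $W$ is a connected set, $T\supseteq\beta(N(W))$ is a set of births, and $|N(W)|,|T|\le K$. It is *good* if the state $(W,B_T,g)$ with $g=\alpha_T\circ h|_{N(W)}$ is accepted. Note that $g$ does not depend on $T$.

**Lemma 3.** A configuration $(W,T)$ is good in each of these cases.

(M1) $(W,T')$ is a good configuration for some $T'\subseteq T$.

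(M2) $(W,T\cup\{\gamma\})$ is a good configuration, where $\gamma\notin T$, $J(\gamma)\subseteq T$, and $\gamma$ is not a parent of any member of $T$.

(M3) For some $x\in W$ with $\beta(\{x\})\subseteq T$, the pair $(W',T)$ is a good configuration for every component $W'$ of $W\setminus\{x\}$.

*Proof:* For (M1), apply Unfreeze.

For (M2), Lemma 2 turns the step that adds $\gamma$ into a match in $cl(B_T)$. Apply Freeze to this match, using the nulls born in $\gamma$ as the new names. They occur neither in $B_T$ nor in the image of $g$, since $\gamma\notin T$. The new pattern is $\alpha_{T\cup\{\gamma\}}(\gamma)$. No member of $T$ contains these nulls, so $\alpha_T$ and $\alpha_{T\cup\{\gamma\}}$ agree on $T$. The resulting set of frozen atoms is therefore $B_{T\cup\{\gamma\}}$.

For (M3), apply Assign with $g'(x)=\alpha_T(h(x))$. If $x$ is the only variable in $W$ of an atom $A$ of $Q$, then all variables of $A$ lie in $N(W)\cup\{x\}$. By (J2), $J(h(A))\subseteq T$. Lemma 2 gives $g'(A)=\alpha_T(h(A))\in cl(B_T)$. ■

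### 4.3 Correctness of the UnfQA Algorithm

For $\rho\ge1$, let $\mathit{Anc}_\rho(U)$ be the set of births reachable from $\beta(U)$ by at most $\rho$ steps from a birth to a parent. It has at most $|U|\cdot r^\rho$ members. It also has a closure property:

(J4) If $\gamma\in\mathit{Anc}_\rho(U)$, then $J(\gamma)\subseteq\mathit{Anc}_\rho(U)$.

Indeed, $\gamma\preceq\gamma_0$ for some $\gamma_0\in\beta(U)$. By (J1) and (J3), $J(\gamma)$ consists of parents of $\gamma_0$.

We now fix the constants, which depend only on $k$ and $r$:
$$\rho_0=1,\qquad \rho_{i+1}=(c+k)\,r^{\rho_i},\qquad K=\rho_{k+1}+3c+1.\tag{3}$$

The next lemma handles the parts of bounded treedepth.

**Lemma 4.** Let $1\le i\le k$, and let $(W,T)$ be a configuration. Suppose that $W$ induces a graph of treedepth at most $i$, that $|N(W)|\le c+k-i$, and that $\mathit{Anc}_{\rho_i}(N(W))\subseteq T$. Then $(W,T)$ is good.

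*Proof:* We use induction on $i$. Choose $x\in W$ such that $W\setminus\{x\}$ has treedepth at most $i-1$, and put
$$T'=\mathit{Anc}_{\rho_{i-1}}(N(W)\cup\{x\}).$$
Then $|T'|\le\rho_i\le K$. Each component $W'$ of $W\setminus\{x\}$ has $N(W')\subseteq N(W)\cup\{x\}$, so $(W',T')$ is good by induction. For $i=1$ there is no such component. By (M3), $(W,T')$ is good.

Let $T_0$ be the set of births reachable from $\beta(N(W))$ by zero or more parent steps *inside $T'$*. Since $|T'|\le\rho_i$, we have $T_0\subseteq\mathit{Anc}_{\rho_i}(N(W))\subseteq T$.

Add the members of $T'\setminus T_0$ to $T_0$ in order of time, and consider the moment when $\gamma$ is added.

- By (J3) and (J4), $J(\gamma)$ consists of earlier members of $T'$, which are already present.
- The birth $\gamma$ is not a parent of a member of $T_0$, since it would then be in $T_0$.
- It is not a parent of a birth added before it, since parents are earlier.

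So (M2) applies to every addition, and $(W,T_0)$ is good. By (M1), $(W,T)$ is good. ■

**Theorem 4.1.** Let $K$ be as in (3). Suppose that $\mathcal P\cup D$ is $d$-sticky with arity at most $r$, and that $G(Q)$ is $k$-tame. Then $\mathrm{UnfQA}_{d,K}$ accepts if and only if $\mathcal P\cup D\models Q$.

*Proof:* One direction is Proposition 3. For the other, take a chase sequence and $h$ as in Section 4.2. A variable-free atom $A$ of $Q$ has $J(A)=\emptyset$ by (J2), and lies in $cl(\emptyset)$ by Lemma 2.

Now consider one component of $G(Q)$, with the sets $X\subseteq Y$ from Proposition 4. Let $Z=\mathit{Anc}_{\rho_k}(X)$, so that $|Z|\le\rho_{k+1}$. Let $Z_t$ consist of the members of $Z$ with time at most $t$. For a variable $y$, let $\tau(y)$ be the time of $\beta(h(y))$ if $h(y)$ is deep, and $0$ otherwise.

*Claim.* Let $W$ be a connected set in this component with $N(W)\subseteq Y$. Let $t\ge0$ satisfy $\tau(y)\le t$ for all $y\in N(W)$, and $\tau(y)\ge t$ for all $y\in W\cap Y$. Put $T=\beta(N(W))\cup Z_t$. Then $(W,T)$ is good.

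The theorem follows by taking the whole component as $W$, and $t=0$, for which $T=\emptyset$. We prove the claim by induction on $|W|$. By (D4), $(W,T)$ is a configuration.

*Case 1: $W\cap Y=\emptyset$.* By (D2), $N(W)\subseteq X$, so $T=Z_t$. By (D1), (D3) and Lemma 4 with $i=k$, the configuration $(W,Z)$ is good.

Add the members of $Z\setminus Z_t$ to $Z_t$ in order of time. Each added birth $\gamma$ is later than all births present, so it is a parent of none of them. The members of $J(\gamma)$ are present by (J3) and (J4). Hence $(W,T)$ is good by (M2).

*Case 2: $W\cap Y\ne\emptyset$.* Choose $x\in W\cap Y$ with least $\tau(x)$, and put
$$t'=\tau(x),\qquad T'=\beta(N(W)\cup\{x\})\cup Z_{t'}.$$
Then $T\subseteq T'$, and $|T'|\le K$ by (D4). Each component $W'$ of $W\setminus\{x\}$ satisfies the hypothesis of the claim with $t'$. By induction and (M1), $(W',T')$ is good. By (M3), $(W,T')$ is good.

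Add the members of $T'\setminus T$ to $T$ in order of time. We check that (M2) applies to each added birth $\gamma$.

The members of $T$ have time at most $t$, and those of $T'\setminus T$ have time at least $t$. So $\gamma$ is not a parent of a birth already present.

It remains to see that the members of $J(\gamma)$ are present. If $\gamma\in Z$, they are earlier members of $Z$ by (J3) and (J4), and are therefore present. Otherwise $\gamma=\beta(h(x))$ and $x\notin X$. Take an atom $A$ of $Q$ that contains $x$. Then $\gamma\preceq h(A)$. By (J1)–(J3), each member of $J(\gamma)$ equals $\beta(h(y))$ for a variable $y$ of $A$ with $\tau(y)<\tau(x)$.

Such a $y$ is a neighbor of $x$, so $y\in Y$ by (D2). By the choice of $x$, it is not in $W$. Hence $y\in N(W)$, and $J(\gamma)\subseteq T$. Thus $(W,T)$ is good. ■

Propositions 1 and 2 now give the tractability result.

**Corollary 1.** Let $\mathcal G$ be tame. For every fixed sticky, WS or JWS program $\mathcal P$, the problem $\mathrm{QA}(\mathcal P,\mathcal G)$ is solvable in polynomial time in $|D|+|Q|$. The same holds for an arbitrary fixed $\mathcal P$ on the databases $D$ for which $\mathcal P\cup D$ belongs to $\mathit{sch}(\mathcal S^\bot)$, $\mathit{sch}(\mathcal S^{rank})$ or $\mathit{sch}(\mathcal S^\exists)$. ■

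## 5 Combs, Spiders and Hardness

A sticky rule can test two values for equality only if it keeps their common value in its head. A leaf of the query can absorb that value. Combs and spiders have enough leaves to make many tests along one long chain of nulls. We use such tests to move two pointers over a list.

### 5.1 A Fixed Sticky Program

Let $\bar w=(x,y,p,a,p',q,b,q',a',b',u,u',v')$. The program $\mathcal P^*$ contains rules (1) and (2), and
$$\mathit{Cons}(p,a,p'),\ \mathit{Cons}(q,b,q'),\ E(a',b'),\ \mathit{Last}(y,u,u',v')\ \to\ \exists x\ \mathit{Step}(\bar w),\tag{4}$$
$$\mathit{Step}(\bar w)\to\mathit{Last}(x,p,p',q'),\qquad \mathit{Step}(\bar w)\to\mathit{Prev}(x,y).\tag{5}$$

A *test* is one of the six equations
$$a=a',\quad b=b',\quad q=p',\quad p=u',\quad p=u,\quad q=v'.$$
For each test $s=s'$, let $\bar w[s'\mapsto s]$ be $\bar w$ with $s'$ replaced by $s$. The program contains
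$$\mathit{Step}(\bar w[s'\mapsto s])\to\mathit{Test}_{s=s'}(x,s).\tag{6}$$
Finally, it contains $\mathit{Step}(\bar w)\to\mathit{All}(s)$ for each variable $s$ in $\bar w$, and
$$\mathit{All}(s)\to\mathit{Eq}(s,s),\qquad \mathit{All}(s),\mathit{All}(s')\to\mathit{Any}(s,s').\tag{7}$$

The only join variables are the variables $s$ in (6). Each occurs in the head, and the $\mathit{Test}$ predicates occur in no body. So these variables are never marked, and $\mathcal P^*$ is sticky.

Let $H$ be a graph with at least one edge. The database $D_H$ contains $\mathit{List}(\mathit{nil})$ and $\mathit{Last}(\mathit{nil},\mathit{nil},\mathit{nil},\mathit{nil})$. It lists the vertices of $H$ in $V$, and its edges, in both directions, in $E$.

In the Skolem chase of $\mathcal P^*\cup D_H$, each $\mathit{Cons}$ atom and each $\mathit{Step}$ atom is determined by its first argument. We call these first arguments *cells* and *records*, respectively. For $\mathit{Cons}(l,a,l')$ we write $a=hd(l)$ and $l'=tl(l)$. For a record $\xi$, we write $\xi.p$, $\xi.a$, and so on, for the arguments of its $\mathit{Step}$ atom. The rules give:

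(R1) $\mathit{Prev}(\xi,\xi')$ holds exactly when $\xi$ is a record and $\xi'=\xi.y$. If $\xi'$ is also a record, then $(\xi.u,\ \xi.u',\ \xi.v')=(\xi'.p,\ tl(\xi'.p),\ tl(\xi'.q))$.

(R2) $\mathit{Test}_{s=s'}(\xi,v)$ holds exactly when $\xi$ is a record and $v=\xi.s=\xi.s'$.

### 5.2 The Queries

Let $\Gamma$ be a graph on $\{1,\dots,n\}$ with $n\ge2$, and let $m=\binom n2$. List the pairs $i<j$ in lexicographic order as $(i_1,j_1),\dots,(i_m,j_m)$. The *tests of* an index $t$ are:

- $a=a'$ and $b=b'$, if $\{i_t,j_t\}$ is an edge of $\Gamma$;
- $q=p'$, if $j_t=i_t+1$;
- $p=u'$, if $j_t=i_t+1$ and $t>1$;
- $p=u$ and $q=v'$, if $j_t>i_t+1$.

Each index has between one and four tests.

The query $Q^c_\Gamma$ has the atoms $\mathit{Prev}(x_t,x_{t-1})$ for $1<t\le m$. For each $t$ and each test $\varepsilon$ of $t$, it also has an atom $\mathit{Test}_\varepsilon(x_t,z_{t,\varepsilon})$ with a new variable $z_{t,\varepsilon}$. Its graph is a caterpillar, and a minor of the $4m$-comb.

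The query $Q^s_\Gamma$ has, for each $t$ and each test $\varepsilon$ of $t$, a copy of the chain
$$\mathit{Prev}(x_m,x_{m-1}),\ \dots,\ \mathit{Prev}(x_{t+1},x_t),\ \mathit{Test}_\varepsilon(x_t,z).$$
The copies share only the variable $x_m$. Its graph is a subdivided star, and a minor of the $4m$-spider.

**Lemma 5.** For $Q\in\{Q^c_\Gamma,Q^s_\Gamma\}$, we have $\mathcal P^*\cup D_H\models Q$ if and only if $\Gamma$ has a homomorphism to $H$.

*Proof:* By (R1), $\mathit{Prev}$ is a partial function in the Skolem chase. All copies of a variable $x_t$ in $Q^s_\Gamma$ must thus take the same value, and the two queries are equivalent there. We consider $Q^c_\Gamma$.

Suppose that it holds, with $x_t\mapsto\xi_t$. By (R2), each $\xi_t$ is a record that passes the tests of $t$. Put $l_1=\xi_1.p$, and $l_{i+1}=tl(l_i)$ whenever $l_i$ is a cell. We show by induction on $t$ that
$$\xi_t.p=l_{i_t}\qquad\text{and}\qquad\xi_t.q=l_{j_t}.\tag{8}$$

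For $t=1$ this is the test $q=p'$. If $t>1$ and $j_t=i_t+1$, then $i_{t-1}=i_t-1$. The test $p=u'$ and (R1) give $\xi_t.p=tl(l_{i_t-1})$, and the test $q=p'$ gives $\xi_t.q=tl(l_{i_t})$. If $j_t>i_t+1$, the preceding pair is $(i_t,j_t-1)$. The tests $p=u$ and $q=v'$ and (R1) give $\xi_t.p=l_{i_t}$ and $\xi_t.q=tl(l_{j_t-1})$. This proves (8).

In particular, $l_1,\dots,l_n$ are cells. For each edge $\{i_t,j_t\}$ of $\Gamma$, the tests $a=a'$ and $b=b'$ show that $hd(l_{i_t})$ and $hd(l_{j_t})$ are adjacent in $H$. Hence $i\mapsto hd(l_i)$ is a homomorphism.

Conversely, let $\varphi$ be a homomorphism from $\Gamma$ to $H$. Rules (1) and (2) produce cells $l_1,\dots,l_n$ with $hd(l_i)=\varphi(i)$ and $tl(l_i)=l_{i+1}$, where $l_{n+1}=\mathit{nil}$. For $t=1,\dots,m$, obtain $\xi_t$ from rule (4), using:

- the cells $l_{i_t}$ and $l_{j_t}$;
- the edge $(\varphi(i_t),\varphi(j_t))$ if $\{i_t,j_t\}$ is an edge of $\Gamma$, and any edge of $H$ otherwise;
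- the $\mathit{Last}$ atom of $\xi_{t-1}$, or the one in $D_H$ if $t=1$.

Then $\mathit{Prev}(\xi_t,\xi_{t-1})$ holds for $t>1$, and each $\xi_t$ passes the tests of $t$. ■

**Lemma 6.** Let $Q\in\{Q^c_\Gamma,Q^s_\Gamma\}$, and let $G(Q)$ be a minor of $G$. One can compute a constant-free query $Q'$ with $G(Q')=G$ such that, for every $H$, $\mathcal P^*\cup D_H$ entails $Q'$ if and only if it entails $Q$.

*Proof:* Find branch sets in $G$ for the variables of $Q$. The query $Q'$ contains:

- $\mathit{All}(v)$ for every vertex $v$ of $G$, and $\mathit{Any}(v,v')$ for every edge;
- $\mathit{Eq}(v,v')$ for every edge inside a branch set;
- for each atom $R(x,y)$ of $Q$, an atom $R(v,v')$ on an edge from the branch set of $x$ to that of $y$.

A homomorphism from $Q'$ into the Skolem chase is constant on each branch set, and so induces one from $Q$. Conversely, a homomorphism from $Q$ takes its values in $\mathit{All}$. Give each branch set the value of its variable, and give the remaining vertices any one of these values. This satisfies $Q'$. ■

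### 5.3 The Dichotomy

**Theorem 5.1.** Let $\mathcal G$ be a class of graphs that is not tame.

(a) There are no $d$ and $K$ for which $\mathrm{UnfQA}_{d,K}$ solves $\mathrm{QA}(\mathcal P^*,\mathcal G)$.

(b) If $\mathcal G$ is recursively enumerable, then $\mathrm{QA}(\mathcal P^*,\mathcal G)$ is W[1]-hard with parameter $|Q|$.

(c) If $\mathcal G$ is closed under minors, then $\mathrm{QA}(\mathcal P^*,\mathcal G)$ is NP-hard, even on a fixed database.

*Proof:* Write $\mathbf K_n$ for the complete graph on $\{1,\dots,n\}$. For every $n\ge2$, some member of $\mathcal G$ has the $4\binom n2$-comb or the $4\binom n2$-spider as a minor. Lemmas 5 and 6, with $\Gamma=\mathbf K_n$, give a constant-free query $Q_n$ with $G(Q_n)\in\mathcal G$ such that
$$\mathcal P^*\cup D_H\models Q_n\iff H\text{ has a clique of size }n.\tag{9}$$

**Proof of (a):** We use the renaming argument familiar from existential pebble games [10]. Fix $d$ and $K$, and write $D_n$ for $D_{\mathbf K_n}$.

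Read Definitions 2 and 3 as one inference system. Its judgments are "$A\in cl(B)$", with $|B|\le K$, and "this state is accepted". For a constant-free query, each inference mentions at most $\mu$ vertices of the input graph in its conclusion, premises and chosen assignment, where $\mu$ depends only on $d$ and $K$. This holds because terms in $F$ have bounded size. Although Assign may have many premises, their values all come from $B$ and $g'$.

Let $n=\mu+2$. We claim that a judgment that is derivable over $D_{n+1}$ and does not mention the vertex $n+1$ is also derivable over $D_n$.

We use induction on the height of the derivation. Choose a vertex $v\le n$ that the last inference does not mention, and exchange $v$ and $n+1$ throughout. This is an automorphism of $D_{n+1}$, so we obtain a derivation of the same height and with the same conclusion. Its last inference does not mention $n+1$, and is thus also an inference over $D_n$. Its premises are derivable over $D_n$ by induction. This proves the claim.

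If the algorithm accepted $Q_{n+1}$ on $D_{n+1}$, it would therefore accept it on $D_n$. This contradicts Proposition 3 and (9). So it rejects $Q_{n+1}$ on $D_{n+1}$, although that query is entailed.

**Proof of (b):** By enumerating $\mathcal G$, one can compute $Q_n$ from $n$ alone. The database $D_H$ is computable from $H$ in polynomial time. Hence (9) is a parameterized reduction from Clique, whose instances with $n<2$ or without edges are trivial.

**Proof of (c):** A minor-closed class that is not tame contains all combs or all spiders. It therefore contains the graphs of all queries $Q^c_\Gamma$, or those of all queries $Q^s_\Gamma$. These queries are computable from $\Gamma$ in polynomial time. By Lemma 5, they hold on $D_3$ exactly when $\Gamma$ is 3-colorable. ■

**Theorem 5.2.** For every class $\mathcal G$ of graphs, statements (a) and (b) below are equivalent. If $\mathcal G$ is recursively enumerable and FPT ≠ W[1], all four statements are equivalent.

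(a) $\mathcal G$ excludes some comb and some spider as minors.

(b) For every sticky, WS or JWS program $\mathcal P$, there are $d$ and $K$ such that $\mathrm{UnfQA}_{d,K}$ solves $\mathrm{QA}(\mathcal P,\mathcal G)$.

(c) For every sticky, WS or JWS program $\mathcal P$, $\mathrm{QA}(\mathcal P,\mathcal G)$ is solvable in polynomial time.

(d) For every sticky program $\mathcal P$, $\mathrm{QA}(\mathcal P,\mathcal G)$ is fixed-parameter tractable.

*Proof:* Proposition 1 and Theorem 4.1 give (a) ⇒ (b), and Theorem 5.1(a) gives the converse. Proposition 2 gives (b) ⇒ (c), and (c) ⇒ (d) is immediate. Under the two additional assumptions, Theorem 5.1(b) gives (d) ⇒ (a). ■

## 6 Conclusions and Future Research

We have added unfreezing to chase-based QA, and determined the classes of query graphs on which the resulting algorithm needs only boundedly many frozen nulls. Unless FPT = W[1], they are also the only recursively enumerable classes on which QA is tractable for all sticky programs. The frontier is the same for sticky, WS and JWS programs, so allowing the extra joins at selected finite positions loses no tractable class of graphs.

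Three problems remain open.

1. The constant $K$ in (3) is a tower of exponentials in $k$. We have not tried to optimize it, and we do not know its optimal growth.
2. Like [9], we classify queries by their graphs, and we ask for tractability under all programs of a class. Particular sets of queries, or particular programs, may be tractable beyond this frontier. A classification of sets of query–program pairs, as in [2] for guarded rules, would be the next step for JWS programs.
3. Every $\mathcal P\cup D$ in the largest class of [3], where all finite positions are selected, is $d$-sticky for some $d$. Theorem 4.1 applies to it with the same $K$. There $d$ may depend on $D$, so we obtain no polynomial time bound, and the dependence on $d$ deserves a finer analysis.
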